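\documentclass[9pt,journal,compsoc]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{The Least Information Needed to Reduce Video Starvation in a Large, Critically Loaded Cell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A base station can schedule video better if the content provider tells it something about viewing times. Xu et al.\ asked how little the provider can disclose, and proposed sending the duration of every video. We determine the exact asymptotic tradeoff between disclosed information and starvation. We use their basic flow model, with Poisson requests and no unwatched downloads. We fix the start-up delay, count rejected requests as starved, and let the capacity grow while the spare capacity stays fixed. The viewing time may have any law with all moments finite, and the provider may know it only imperfectly. We show that the least number of starved flows per second is an explicit function of the information rate. The lower bound covers all schedulers and all interactive protocols, and a causal protocol based on occasional multiple-choice questions attains it. For hyper-exponential viewing times known to the provider, reducing starvation to a fraction $u$ of the uninformed optimum takes exactly $1-u+u\ln u$ nats per starvation of that optimum. Thus a bounded information rate drives the starvation rate to zero as the cell grows. For the same viewing times, independent per-request labels cannot do this at any bounded rate, and knowing whether each view belongs to the short or the long class gives no first-order gain.
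\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{T}{wo} parties control the quality of experience (QoE) of mobile video. The network operator allocates bandwidth at the base station (BS), while the content provider holds the data that predict how long each user will watch. The provider has commercial and privacy reasons to share little of it.

Xu, Xiao, Feng, Yang, Hu and Zhou \cite{xu} studied this situation. They found that measured viewing times fit a mixture of two exponentials, corresponding to short and long views, and they computed the starvation probability when the two classes receive different scheduling weights. They then asked for the ``least'' information that the operator needs. In their scheme the provider reports the duration of each requested video, and the BS infers the class from it. They give no lower bound on either information or starvation. We supply both, with matching constructions, by answering three questions.

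\emph{(1) How much starvation remains at a given information rate?}

We work in the basic model of \cite{xu}, where a flow downloads exactly the content that will be watched. The start-up delay is fixed, rejections count as starvations, and the cell is large and critically loaded. The BS and the provider may use any protocol. \underline{Our first result}, Theorem~\ref{thm:main}, is that with $J$ nats per second the least number of starved flows per second converges to
\[
\sigma(J)=\sup_{s>0}\frac{(s\ell-J)^+}{\Lambda(s)} .
\]
Here $\ell$ is an explicit rate at which content must miss its playback time, and $\Lambda$ is the largest cumulant generating function of the provider's forecast of the remaining viewing time. This holds for every joint law of viewing time and provider knowledge, provided the viewing time has all moments finite.

\emph{(2) What is the least information for the measured viewing times?}

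Suppose that the provider knows the hyper-exponential viewing times. \underline{Our second result} is that a starvation rate $u\sigma(0)$, $0\le u\le1$, requires exactly $\sigma(0)(1-u+u\ln u)$ nats per second in the limit. Take the parameters measured in \cite{xu}, load one and a 30-second start-up delay. Then about 4.4 bits per hour, for the whole cell, are necessary and sufficient for the starvation rate to vanish as the cell grows. Reporting every duration takes a rate proportional to the capacity.

\emph{(3) Are classes and per-request labels the right things to send?}

In this regime, and for hyper-exponential viewing times, they are not. \underline{Our third result} is that even the true class of every view does not improve on the best uninformed scheduler to first order. \underline{Our fourth result} is that independent per-request labels leave a positive starvation rate at every bounded information rate, however they are designed. Our protocol instead asks for information only when playout buffers run low.

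Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} attains it. Section~\ref{sec:least} treats the viewing behavior measured in \cite{xu}. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes.

\section{Problem Description and System Model}
\label{sec:model}

This section describes the cell, the metric and the permitted protocols, and then states the tradeoff.

\subsection{Network Model}

Content is measured in seconds of playback. The BS delivers at total rate at most $c$, the channel capacity divided by the common bitrate. Requests arrive at the times $a_i$ of a Poisson process of rate $\lambda$. Request $i$ has a viewing time $V_i>0$ and an attribute $Y_i$ that the provider knows. For example, $Y_i$ may be the video duration, the class of the view, or $V_i$ itself. The pairs $(Y_i,V_i)$ are i.i.d.\ copies of $(Y,V)$, independent of the arrivals, and all moments of $V$ are finite. Put
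\[
m=\E V,\qquad \kappa=\E V^2/(2m).
\]
Let $x_i(\tau)$ be the content delivered to flow $i$ by time $\tau$. The flow \emph{completes} when $x_i$ reaches $V_i$, and the BS observes this. As in the basic model of \cite{xu}, nothing beyond $V_i$ is downloaded. This is exact for videos watched to the end and an idealization otherwise.

We let $c\to\infty$ with the law of $(Y,V)$ fixed and
\begin{equation}
\lambda m=c-\gamma \label{eq:regime}
\end{equation}
for a fixed real $\gamma$. Load one is the case $\gamma=0$.

\subsection{QoE Metric}

Playback is due to begin a fixed time $d>0$ after the request, for instance after an advertisement. A threshold on buffered content, as used in \cite{xu}, would let an arbitrary scheduler postpone playback indefinitely. Flow $i$ \emph{starves} if
\[
\tau_i=\inf\{\tau: x_i(\tau)<\min(V_i,\tau-a_i-d)\}
\]
is finite. Rejected and dropped flows therefore count as starved. For a starved flow put $X_i=x_i(\tau_i)<V_i$, and call its content beyond $X_i$ \emph{lost}, whether or not it is delivered later. All other content arrives by its playback time.

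Consider the requests made in $[0,t]$, starting from an empty cell, and let $\cS$ be the set of those that starve. The \emph{starvation rate} is $\limsup_{t\to\infty}\E|\cS|/t$. Dividing it by $\lambda$ gives the \emph{starvation probability}.

\subsection{Information Exchange}

A scheduling rule is \emph{nonanticipating} if it learns about viewing times only through completions. Formally, it is defined for all viewing times in $(0,\infty]$, and increasing $V_i$ does not change the schedule up to the time when flow $i$ would have completed.

Let $\Xi$ consist of the arrival times and a shared random seed. The provider knows $\Xi$, all the attributes $\mathbf Y$, and the completions so far, and it may toss private coins. It communicates with the BS in any manner. Let $Z$ record everything it conveys, including message timing if that is informative. A \emph{protocol} is required to have two properties:
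\begin{itemize}
\item[(P1)] given $(\Xi,Z)$, the BS follows a nonanticipating rule;
\item[(P2)] given $\Xi$, $\mathbf Y$ and the private coins, the two parties together follow a nonanticipating rule.
\end{itemize}
Its \emph{information rate}, in nats per second, is
\[
\limsup_{t\to\infty} I(Z;\mathbf Y,\mathbf V\mid\Xi)/t .
\]
This is at most the entropy of $Z$ per second, so our lower bound also applies to the number of bits sent. Messages may describe many flows jointly, and may even depend on future requests.

\subsection{The Tradeoff}

The provider's forecast of the content remaining at position $x$ is
\[
\mu(y,x)=\E[V-x\mid V>x,\,Y=y],
\]
taken to be $0$ if $\PP(V>x\mid Y=y)=0$. For $x\ge0$ with $\PP(V>x)>0$, define
\begin{align*}
\bar\mu(x)&=\E[V-x\mid V>x], & \mu_0&=\sup\nolimits_x\bar\mu(x),\\
\Lambda_x(s)&=\ln\E[e^{s\mu(Y,x)}\mid V>x], & \Lambda(s)&=\sup\nolimits_x\Lambda_x(s).
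\end{align*}
Jensen's inequality gives $\Lambda(s)\ge s\mu_0\ge sm$ for $s>0$. Finally let
\[
\ell_\gamma(H)=\frac{\gamma}{e^{\gamma H/\kappa}-1},\quad \ell_0(H)=\frac{\kappa}{H},\quad \ell=\ell_\gamma(d+\kappa).
\]

\begin{theorem}\label{thm:main}
In the model above, let $P_c(J)$ be the infimum of the starvation probability over protocols with information rate at most $J$. For every fixed $J\ge0$, under \eqref{eq:regime},
\begin{equation}
\lim_{c\to\infty}\lambda P_c(J)=\sigma(J):=\sup_{s>0}\frac{(s\ell-J)^+}{\Lambda(s)},\label{eq:main}
\end{equation}
where $1/\infty=0$. Moreover $\sigma(0)=\ell/\mu_0$. The limit is unchanged if neither party may use knowledge of future requests.
\end{theorem}

\section{Analysis of Starvation Probability}
\label{sec:lower}

In this section we show that content is lost at rate at least $\ell-o(1)$. We then bound the information needed to concentrate that loss on few flows.

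\subsection{Content That Every Scheduler Loses}

Our reference system is a finite dam. Fix $\Delta,H>0$, and let $\xi_1,\xi_2,\dots$ be i.i.d.\ with a law depending on $c$ such that
\begin{equation}
\E\xi_j\to-\gamma\Delta,\quad \E\xi_j^2/c\to2\kappa\Delta,\quad \E\xi_j^4=O(c^2).\label{eq:xi}
\end{equation}
This holds for $\xi_j=A_j-c\Delta$, where $A_j$ is the content requested in $((j-1)\Delta,j\Delta]$. Starting from $U_0=0$, the level and the overflow of the dam are
\[
U_j=\min\{cH,(U_{j-1}+\xi_j)^+\},\quad \Gamma_j=(U_{j-1}+\xi_j-cH)^+ .
\]
The following diffusion estimate is of a standard type and is proved in the Appendix.

\begin{lemma}\label{lem:dam}
As $c\to\infty$, the lower and upper limits in $N$ of $N^{-1}\sum_{j\le N}\E\Gamma_j$ both tend to $\Delta\ell_\gamma(H)$.
\end{lemma}

\begin{lemma}\label{lem:lost}
Uniformly over all schedules,
\[
\liminf_{t\to\infty}\frac1t\,\E\sum_{i\in\cS}(V_i-X_i)\ge\ell-o(1)\quad\text{as }c\to\infty .
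\]
\end{lemma}

\begin{IEEEproof}
Take $\Delta=1$ and $H>d+\kappa$. Let $R_j$ be the lost part of $A_j$. Let $W_j$ be the content requested by time $j$ that is not lost and is undelivered at time $j$. Then $W_j\ge(W_{j-1}+\xi_j-R_j)^+$. None of this content is due yet, so
\[
W_j\le N_j:=\sum\nolimits_{a_i\le j}\big(V_i-(j-a_i-d)^+\big)^+ .
\]
By Campbell's formula, $\E N_j\le\lambda m(d+\kappa)$, and the fourth central moment of $N_j$ is $O(c^2)$, uniformly in $j$. Hence $\E(W_j-cH)^+=O(1/c)$.

Put $G_j=(U_j-W_j)^+$. We have
\[
U_j+\Gamma_j=(U_{j-1}+\xi_j)^+\le W_j+G_{j-1}+R_j .
\]
If $\Gamma_j=0$, this gives $G_j\le G_{j-1}+R_j$. If $\Gamma_j>0$, then $U_j=cH$ and $G_j=U_j-W_j+(W_j-cH)^+$. In both cases
\[
G_j+\Gamma_j\le G_{j-1}+R_j+(W_j-cH)^+ .
\]
Sum over $j\le t$, apply Lemma~\ref{lem:dam}, and let $H\downarrow d+\kappa$.
\end{IEEEproof}

\subsection{The Price of Choosing Who Starves}

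The next lemma holds for every capacity, load and horizon.

\begin{lemma}\label{lem:info}
For every protocol and every $s>0$ with $\Lambda(s)<\infty$,
\[
s\,\E\sum_{i\in\cS}(V_i-X_i)\le\Lambda(s)\,\E|\cS|+I(Z;\mathbf Y,\mathbf V\mid\Xi).
\]
\end{lemma}

\begin{IEEEproof}
Order the starved flows by $\tau_i$, breaking ties by index, and write $j\prec i$ for this order. Given a nonanticipating rule, rerun it with $V_i$ replaced by $\infty$. Let $X_i^\circ\in[0,\infty]$ be the position at which flow $i$ then starves. The two runs agree until $x_i$ reaches $V_i$. Therefore
\begin{equation}
i\in\cS\iff V_i>X_i^\circ,\quad\text{and then }X_i=X_i^\circ.\label{eq:rerun}
\end{equation}
When $i\in\cS$, the runs agree strictly beyond $\tau_i$. They then also have the same flows $j\prec i$, with the same positions $X_j$.

First apply this to the rule in (P2). There $X_i^\circ$ is determined by $\Xi$, $\mathbf Y$, the coins and the other viewing times. Given these, $V_i$ has the law of $V$ given $Y=Y_i$. Thus
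\begin{equation}
\E\sum_{i\in\cS}(V_i-X_i)=\E\sum_{i\in\cS}\mu(Y_i,X_i).\label{eq:forecast}
\end{equation}

Next let $\mathbb Q$ be the law under which $(\Xi,Z)$ and $(\Xi,\mathbf Y,\mathbf V)$ keep their distributions, but $Z$ is independent of $(\mathbf Y,\mathbf V)$ given $\Xi$. Run the rule in (P1) under $\mathbb Q$. For $i\in\cS$ and a constant $C\ge1$, put
\[
f_i=\min\{C,\;e^{s\mu(Y_i,X_i)-\Lambda(s)}\}.
\]
Telescoping gives
\[
\prod_{i\in\cS}f_i-1=\sum_i 1_{\{i\in\cS\}}(f_i-1)\prod_{j\prec i}f_j .
\]
In the $i$th term, condition on $\Xi$, $Z$ and all pairs other than $(Y_i,V_i)$. This fixes $X_i^\circ$, and it fixes the last product on the event $\{i\in\cS\}$. The pair $(Y_i,V_i)$ still has its original law. By \eqref{eq:rerun} and the definition of $\Lambda$, the term has conditional mean at most zero. Letting $C\to\infty$ yields
\[
\E_{\mathbb Q}\,e^F\le1,\qquad F=\sum_{i\in\cS}\big(s\mu(Y_i,X_i)-\Lambda(s)\big).
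\]
By \eqref{eq:forecast}, $F$ is integrable under the true law $\PP$. The Donsker--Varadhan inequality states that $\E_\PP F\le \mathrm{KL}(\PP\|\mathbb Q)+\ln\E_{\mathbb Q}e^F$. Since $\mathrm{KL}(\PP\|\mathbb Q)=I(Z;\mathbf Y,\mathbf V\mid\Xi)$, the lemma follows from \eqref{eq:forecast}.
\end{IEEEproof}

Lemmas~\ref{lem:lost} and~\ref{lem:info} together give
\begin{equation}
\liminf_{c\to\infty}\lambda P_c(J)\ge\sigma(J).\label{eq:converse}
\end{equation}

\section{A Protocol That Attains the Bound}
\label{sec:upper}

In this section the BS serves content in order of playback deadline. When it is about to fall behind, it offers the provider several groups of flows and drops the group that the provider names.

\subsection{Parameters and Method}

Fix a position $x$ with $\PP(V>x)>0$, and call flow $i$ a \emph{survivor} if $V_i>x$. Fix integers $M,n\ge1$.

\textbf{Questions.} A question lists $M$ disjoint groups of $n$ survivors. The provider names a group with the largest sum of $\mu(Y_i,x)$. The BS drops the content beyond $x$ of these $n$ flows. Let $\bar r$ be the mean content dropped by a question on independent survivors. It equals the mean of the largest group sum.

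\textbf{Schedule.} Choose $\Delta>0$ such that $x=l_0\Delta$ for an integer $l_0\ge0$, and $D:=\lfloor d/\Delta\rfloor-2\ge3$. \emph{Cohort} $j$ consists of the requests in $((j-1)\Delta,j\Delta]$ and has total content $A_j$. It is released at the start of \emph{slot} $j$, the interval $(j\Delta,(j+1)\Delta]$. Its \emph{chunk} $l\ge0$ is the content of its flows at positions in $(l\Delta,(l+1)\Delta]$.

We declare this chunk \emph{due} in slot $j+l+D$. Since $(D+2)\Delta\le d$, delivery by the end of that slot is in time for playback. The BS always serves, at full rate, the released unfinished chunk with the earliest due slot, breaking ties by cohort. When it first turns to chunk $l_0$ of a cohort, it therefore knows the survivors of that cohort.

\textbf{Cuts.} Fix $\alpha>0$ and put $q=\lfloor\alpha c\rfloor$. Suppose that the BS first turns to chunk $l_0$ of cohort $j$ after the end of slot $j+l_0+D-2$, and that the cohort has more than $qMn$ survivors. Then, before serving the chunk, the BS \emph{cuts} the cohort: it asks $q$ questions about the first $qMn$ survivors in order of arrival. Content that is never dropped is called \emph{retained}.

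The protocol uses no knowledge of future requests. For $M=1$ it needs no messages.

\subsection{Starvation and Information Rates}

\begin{lemma}\label{lem:protocol}
Fix $x,M,n$ and $0<H<d+\kappa$. For suitable $\Delta$ and $\alpha$, as $c\to\infty$, the starvation rate is at most $n\ell_\gamma(H)/\bar r+o(1)$ and the information rate is at most $(\ell_\gamma(H)+o(1))(\ln M)/\bar r$.
\end{lemma}

\begin{IEEEproof}
Choose $\Delta$ as above with $d+\kappa-6\Delta>H$. Since $\Delta\sum_{l\ge0}\E(V-l\Delta)^+\ge m\kappa$ and $(D-3)\Delta>d-6\Delta$, there is an integer $T\ge l_0+D$ with
\[
H':=\frac{\Delta}{m}\sum_{i=0}^{T}\E\big(V-(i+3-D)^+\Delta\big)^+>H .
\]
Here $\lambda mH'$ is the mean content of cohorts $k-T,\dots,k$ that is due after slot $k+2$. Choose $\alpha$ so small that
\[
\alpha Mn<\Delta\PP(V>x)/m,\qquad (T+1)\alpha\bar r<H'-H .
\]
Let $\bar r_0>0$ be the mean content that a question drops from chunk $l_0$, and put $\eta=\min(\Delta,\alpha\bar r_0)/2$. Let $Q_k$ be the total content due in slot $k$, dropped or not. Then $\E Q_k\le(c-\gamma)\Delta$.

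Call slot $k$ \emph{good} if $T<k\le t/\Delta$ and the following quantities are within $c^{2/3}$ of their means:
\begin{itemize}
\item $Q_{k+2}$;
\item for each cohort $j\in[k-T,k]$, its content $A_j$, its content due after slot $k+2$, and its number of survivors;
\item for each such cohort, the content that a cut would drop, and the part of it in chunk $l_0$.
\end{itemize}
The quantities in the first two items are compound Poisson sums with $O(c)$ terms on average. Given enough survivors, those in the last item are sums of $q$ i.i.d.\ terms with means $\bar r$ and $\bar r_0$. All terms have finite moments, so the central moments of order $2p$ are $O(c^p)$. Hence a slot in $(T,t/\Delta]$ is bad with probability $O(c^{-p})$ for every $p$.

The slots outside this range involve an expected number of flows and amount of content that are bounded in $t$, so they do not affect rates. From now on $c$ is large.

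\emph{Step 1: a backlog implies a long busy period.} Let $k$ be good and $k'\in\{k+1,k+2\}$. Suppose that retained content due by slot $k'$ is undelivered at the end of slot $k$. We claim that during slots $k-T,\dots,k$ the BS turns to no chunk due after $k'$.

Content due by $k'$ belongs to cohorts up to $k-1$, because $D\ge3$. Let $k_0$ be least such that some released, retained content due by $k'$ is pending at the end of each of the slots $k_0,\dots,k$. Releases occur only at the starts of slots. So the BS spends the whole of these slots on such content, all of it from cohorts $k_0,\dots,k-1$. Thus
\[
(k-k_0+1)c\Delta\le A_{k_0}+\dots+A_{k-1}.
\]
If $k_0\ge k-T$, the right side is $(k-k_0)c\Delta+o(c)$, a contradiction. This proves the claim.

\emph{Step 2: retained content is almost never late.} Let $B_k$ be the retained content due by slot $k+1$ that is undelivered at the end of slot $k$. Let $Q_k'$ be the retained part of $Q_k$. The service order gives
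\[
B_{k+1}\le(B_k+Q'_{k+2}-c\Delta)^+ .
\]
Let $k$ be good. If $B_k=0$, then $B_{k+1}\le\eta c$. If $B_k>0$, consider cohort $k+2-l_0-D$, whose chunk $l_0$ is due in slot $k+2$. By Step 1 with $k'=k+1$, the BS has not turned to that chunk by the end of slot $k$. The cohort is therefore cut, and $Q'_{k+2}\le c\Delta-\eta c$.

With $\tilde B_k=(B_k-\eta c)^+$ we obtain
\[
\tilde B_{k+1}\le
\begin{cases}(\tilde B_k-\eta c)^+,&k\text{ good},\\ \tilde B_k+Q_{k+2},&k\text{ bad}.\end{cases}
\]
Summing over $k\le t/\Delta$,
\[
\sum_k1_{\{B_k\ge2\eta c\}}\le\sum_{k\text{ bad}}\Big(1+\frac{Q_{k+2}}{\eta c}\Big).
\]
Retained content due in slot $k+1$ can be late only if $B_k>c\Delta\ge2\eta c$. By Cauchy--Schwarz, the expected long-run fraction of such slots is $O(c^{-p})$ for every $p$. The number of flows with content due in a given slot is Poisson with mean $O(c)$. A second use of Cauchy--Schwarz shows that flows which are not dropped starve at rate $o(1)$.

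\emph{Step 3: cuts drop no more than the dam.} Let $R_j$ be the content dropped from cohort $j$. Let $W_j$ be the retained content of cohorts up to $j$ that is undelivered at the end of slot $j$. With $\xi_j=A_j-c\Delta$,
\[
W_j=(W_{j-1}+\xi_j-R_j)^+ .
\]
Suppose that cohort $j$ is cut and that $k=j+l_0+D-2$ is good. Some survivor of the cohort is not dropped, and its part of chunk $l_0$ is undelivered at the end of slot $k$. By Step 1 with $k'=k+2$, no content of cohorts $k-T,\dots,k$ due after slot $k+2$ has been served by then. Hence
\[
W_k\ge c\big(H'-(T+1)\alpha\bar r\big)-o(c).
\]
Also $W_k\le W_j+\sum_{i=j+1}^k\xi_i^+=W_j+o(c)$. It follows that $W_j\ge cH$. So $R_j1_{\{W_j<cH\}}$ vanishes unless slot $k$ is bad. It is at most $A_j$, and its mean is therefore $o(1)$.

Now drive the dam with the same $\xi_j$ and put $G_j=(W_j-U_j)^+$. We have
\[
(W_{j-1}+\xi_j)^+\le U_j+\Gamma_j+G_{j-1}.
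\]
The left side is at least $W_j$. If $W_j\ge cH$, it equals $W_j+R_j$, and then also $G_j=W_j-U_j$. In all cases
\[
G_j+R_j1_{\{W_j\ge cH\}}\le G_{j-1}+\Gamma_j .
\]
By summation and Lemma~\ref{lem:dam}, content is dropped at rate at most $\ell_\gamma(H)+o(1)$.

\emph{Step 4: counting questions.} Whether cohort $j$ is cut depends on that cohort only through its arrival times, the identities of its survivors, and the viewing times of its other flows. Given a cut, the survivors' pairs are therefore still i.i.d.\ with the law of $(Y,V)$ given $V>x$. Thus $\E R_j=q\bar r\,\PP(j\text{ is cut})$. By Step 3, questions are asked at rate at most $(\ell_\gamma(H)+o(1))/\bar r$. Each drops $n$ flows, which with Step 2 gives the starvation rate.

Let $Z$ be the list of answers. Their timing is chosen by the BS, so (P1) holds. The length $N$ of the list has mean $O(t)$, and hence entropy $O(\ln t)$. The entropy of $Z$ is therefore at most $\E N\ln M+O(\ln t)$, which gives the information rate.
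\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mathcal A$ be the set of pairs $(\sigma',J')$ with the following property. For every $\delta>0$ and all large $c$, some protocol without knowledge of future requests has starvation rate at most $\sigma'+\delta$ and information rate at most $J'+\delta$. The set $\mathcal A\subset[0,\infty)^2$ is closed, and it is preserved by increasing either coordinate. It is convex because the shared seed can choose between two protocols.

Let $\Lambda_x^*(r)=\sup_{s\ge0}(sr-\Lambda_x(s))$, and take $r\ge\bar\mu(x)$ with $\Lambda_x^*(r)<\infty$. By Cram\'er's theorem \cite[Sec.~2.2.1]{dz}, the forecasts of $n$ independent survivors sum to at least $nr$ with probability $e^{-n\Lambda_x^*(r)+o(n)}$. Take $M=\lceil e^{n(\Lambda_x^*(r)+\delta)}\rceil$. Some group then reaches $nr$ with probability tending to one, so $\bar r\ge n(r-\delta)$ for large $n$. Letting $\delta\downarrow0$ and $H\uparrow d+\kappa$ in Lemma~\ref{lem:protocol} gives
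\begin{equation}
\big(\ell/r,\;\ell\Lambda_x^*(r)/r\big)\in\mathcal A .\label{eq:points}
\end{equation}

Suppose that $(\sigma(J),J)\notin\mathcal A$ for some $J\ge0$. A line with nonnegative coefficients strictly separates this point from $\mathcal A$, and a small perturbation makes both coefficients positive. So there are $b,s>0$ with
\[
b\sigma'+J'\ge s\ell>b\sigma(J)+J\quad\text{for all }(\sigma',J')\in\mathcal A .
\]
By \eqref{eq:points}, $sr-\Lambda_x^*(r)\le b$ for all $x$ and all $r\ge\bar\mu(x)$. The same holds for smaller $r$, where $\Lambda_x^*$ vanishes. Convex duality gives $\Lambda_x(s)\le b$ for all $x$. Then $\sigma(J)\ge(s\ell-J)/b$, a contradiction.

Hence $(\sigma(J),J)\in\mathcal A$ for all $J\ge0$. The function $\sigma$ is finite and convex, so it is continuous at every $J>0$. Using budgets slightly below $J$ gives $\limsup_c\lambda P_c(J)\le\sigma(J)$. With \eqref{eq:converse}, this proves \eqref{eq:main} for $J>0$.

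For $J=0$, Lemma~\ref{lem:protocol} with $M=n=1$ gives $\limsup_c\lambda P_c(0)\le\ell/\mu_0$. It remains to check that $\sigma(0)=\ell/\mu_0$. We know that $\Lambda(s)\ge s\mu_0$, which settles the case $\mu_0=\infty$. If $\mu_0<\infty$, Markov's inequality gives $\PP(V>x+2\mu_0\mid V>x)\le1/2$ for all $x$. The remaining viewing times thus have uniformly exponential tails, and Jensen's inequality gives
\[
\Lambda(s)\le\sup_x\ln\E[e^{s(V-x)}\mid V>x]\le s\mu_0+O(s^2).
\]
Letting $s\downarrow0$ completes the proof. \hfill\IEEEQED

\section{The ``Least'' Information for Measured Viewing Behavior}
\label{sec:least}

In this section we compare three things that the provider might disclose: viewing times, durations and classes. The hyper-exponential law of \cite{xu} has density $p_1\theta_1e^{-\theta_1v}+p_2\theta_2e^{-\theta_2v}$, with $\theta_1>\theta_2$ and $p_2>0$. Write $\theta=\theta_2$ and $\varphi(u)=1-u+u\ln u$, with $\varphi(0)=1$.

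\subsection{A Provider That Knows the Viewing Times}

\begin{corollary}\label{cor:hyper}
Let $V$ be hyper-exponential and $Y=V$. Then $\sigma(0)=\theta\ell$. For $0\le u\le1$, the least $J$ with $\sigma(J)\le u\sigma(0)$ is $\sigma(0)\varphi(u)$.
\end{corollary}

\begin{IEEEproof}
Given $V>x$, the variable $V-x$ is a mixture of the same two exponentials, and the weight of rate $\theta$ tends to one as $x\to\infty$. Hence $\mu_0=1/\theta$. Also $\Lambda(s)=\ln\frac{\theta}{\theta-s}$ for $s<\theta$, and $\Lambda(s)=\infty$ otherwise. Substituting $s=\theta(1-v)$ and $J=\beta\theta\ell$,
\[
\frac{\sigma(J)}{\theta\ell}=\sup_{0<v<1}\frac{(1-v-\beta)^+}{\ln(1/v)} .
\]
This is at most $u$ exactly when $\beta\ge\sup_{0<v<1}(1-v+u\ln v)=\varphi(u)$.
\end{IEEEproof}

The fit in \cite{xu} has $p_1=0.6011$, $1/\theta_1=94$\,s and $1/\theta_2=1143$\,s, so $m\approx512$\,s and $\kappa\approx1027$\,s. Table~\ref{tab} evaluates the corollary. Its first row is egalitarian processor sharing with admission limit $K=\lfloor c\rfloor$. That scheme starves no admitted flow, and at load one it rejects a fraction $1/(K+1)$ of the requests.

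\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
\hline
\textbf{Scheme}&\textbf{Bits/hour}&\textbf{Starved flows/hour}\\ \hline
Processor sharing, $K=\lfloor c\rfloor$&0&7.03\\
Optimal, $u=1$&0&3.06\\
Optimal, $u=1/2$&0.68&1.53\\
Optimal, $u=0$&4.4&0\\ \hline
\end{tabular}
\caption{Limits as $c\to\infty$ for the whole cell, with $\gamma=0$, $d=30$\,s and $Y=V$.}
\label{tab}
\end{table}

\noindent\textbf{Remark:} These are limiting values, and a zero rate means a starvation probability of $o(1/c)$. We do not claim that they are accurate at $c\approx5$, the value simulated in \cite{xu}.

\subsection{A Provider That Knows Durations or Classes}

When $Y$ is the video duration, $\Lambda$ is determined by the law of the duration and by the degree-of-completion distributions measured in \cite{xu}. Theorem~\ref{thm:main} then gives the whole tradeoff. Its endpoint depends only on
\[
\mu_\infty=\operatorname*{ess\,sup}_y\;\sup_x\mu(y,x).
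\]

\begin{corollary}\label{cor:floor}
For any attribute $Y$, we have $\sigma(J)\downarrow\ell/\mu_\infty$ as $J\to\infty$. Even with unlimited communication, the starvation rate is at least $\ell/\mu_\infty-o(1)$. If $V$ is hyper-exponential and $Y$ is the class of the view, that is, its mixture component, then $\ell/\mu_\infty=\sigma(0)$.
\end{corollary}

\begin{IEEEproof}
The lower bound follows from Lemma~\ref{lem:lost} and \eqref{eq:forecast}. As $s\to\infty$, the ratio $\Lambda_x(s)/s$ increases to the essential supremum of $\mu(Y,x)$ given $V>x$. The function $\mu(y,\cdot)$ is right-continuous, so rational $x$ suffice in the definition of $\mu_\infty$. Hence $\Lambda(s)/s\uparrow\mu_\infty$. Only $s>J/\ell$ contribute to \eqref{eq:main}, so $\sigma(J)\le J/\Lambda(J/\ell)\to\ell/\mu_\infty$. For classes, $\mu(y,x)=1/\theta_y$, and so $\mu_\infty=1/\theta=\mu_0$.
\end{IEEEproof}

Thus a rate that does not grow with the cell comes arbitrarily close to the value of reporting every duration. The class has no first-order value because the BS needs to identify only a few long views, and it can do so by waiting for survivors.

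\subsection{Labels Attached to Each Request}

The scheme of \cite{xu} gives every request a label, whatever the state of the cell. We show that no redesign of such labels can match Corollary~\ref{cor:hyper} at $u=0$.

\begin{proposition}
Let $V$ be hyper-exponential. Suppose that the BS receives only labels $Z_i$, where the pairs $(Z_i,V_i)$ are i.i.d.\ and independent of $\Xi$. Their law may depend on $c$, subject to $\lambda I(Z_1;V_1)\le J$. Then every nonanticipating scheduler has starvation rate at least
\[
\tfrac{\theta}{2}\,\ell_{\gamma+7J/\theta}(d+\kappa)-o(1),
\]
and the leading term is positive for every finite $J$.
\end{proposition}

\begin{IEEEproof}
Let $h\ge\theta$ be the hazard rate of $V$, and let $h_z$ be its hazard rate given the label $z$. The latter exists because the mutual information is finite. Writing the likelihood ratio in terms of hazard rates gives
\[
I(Z_1;V_1)=\E\int_0^{V_1}h(v)\,\varphi\big(h_{Z_1}(v)/h(v)\big)\,dv .
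\]
Where $h_{Z_1}\le\theta/2$, the integrand is at least $\theta\varphi(1/2)>\theta/7$. Content at such positions is therefore requested at a rate $y_c\le7J/\theta$. Mark all other content, and pass to a subsequence on which $y_c\to y$.

The marked content $V'\le V$ of a request satisfies $\lambda\E V'=c-\gamma-y_c$. Since $\E(V-V')\to0$, we also have $\E V'^2\to\E V^2$. So the marked input satisfies \eqref{eq:xi} with $\gamma+y$ in place of $\gamma$. Repeat the proof of Lemma~\ref{lem:lost}, counting only marked content in $A_j$, $R_j$ and $W_j$. The bound $W_j\le N_j$ still holds. Hence marked content is lost at rate at least $\ell_{\gamma+y}(d+\kappa)-o(1)$, and $\ell_{\gamma+y}$ decreases in $y$.

Given its label and $V_i>x$, the integral of $h_{Z_i}$ from $x$ to $V_i$ has mean one. By \eqref{eq:rerun},
\[
\E|\cS|=\E\sum_{i\in\cS}\int_{X_i}^{V_i}h_{Z_i}(v)\,dv .
\]
The right side is at least $\theta/2$ times the mean marked content lost.
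\end{IEEEproof}

\section{Related Work}
\label{sec:related}

Starvation under flow dynamics was analyzed in \cite{xu13} for processor sharing and in \cite{xu} for its two-class weighted version. Chen, Zhou and Chiu \cite{smart} used predicted departures to allocate streaming bandwidth. Hou and Hsieh \cite{hou} derived heavy-traffic lower bounds on interruptions, and policies meeting them, for a fixed set of streams. Serving the emptiest playout buffer first is the prefetching rule of Reisslein and Ross \cite{rr}. Kruk et al.\ \cite{kruk} showed that the work lost under earliest-deadline-first scheduling is governed in heavy traffic by a doubly reflected Brownian motion. Our rate $\ell$ is the analogue of their loss formula for content with progressive deadlines.

The closest results on scheduling with little information concern mean delay. Mitzenmacher \cite{mitz} analyzed queues with one bit of advice per job. Chen and Dong \cite{cd} showed that two size classes give a heavy-traffic scaling comparable to that of shortest remaining processing time. Liu et al.\ \cite{liu} obtained order-optimal mean response time in heavy traffic from sparse size advice. Bray \cite{bray} quantified a different resource, the lookahead needed to control a loss network.

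Lower bounds on control information in networks go back to Gallager \cite{gal}. Information-theoretic lower bounds for online algorithms with advice appear in \cite{emek,mik}. The change of measure in Lemma~\ref{lem:info} follows the method of Russo and Zou \cite{rz}, who bound selection bias by mutual information. Here it is combined with a rerun argument, because the scheduler chooses the number of starved flows and their positions adaptively. Naming the best of exponentially many groups is the covering idea of rate-distortion theory.

This paper differs from these works in three respects. It finds the exact limiting tradeoff curve for a deadline metric. Its lower bound covers interactive protocols that describe many flows jointly. Its formula allows general viewing times and an imperfectly informed provider. We know of no earlier lower bound on the information needed to reduce starvation.

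\section{Conclusion}
\label{sec:conclusion}

We determined the least starvation achievable at each information rate in a large, critically loaded cell with a fixed start-up delay and no unwatched downloads. The cell must lose content at a rate that information cannot lower. Information serves to concentrate that loss on fewer flows, at a price set by a Cram\'er rate function. For hyper-exponential viewing times known to the provider, removing the leading term of the starvation probability costs one nat per starvation avoided.

The metric counts each flow once, so our protocol sacrifices a few long views entirely. Metrics that charge for the length of a stall may have a different tradeoff. The exact tradeoff also remains open for small cells and for progressive downloading of content that is never watched.

\appendices
\section{The Overflow Rate of the Dam}

We prove Lemma~\ref{lem:dam}. Let $L_j=(-U_{j-1}-\xi_j)^+$. Then
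\[
U_{j-1}+\xi_j=U_j+\Gamma_j-L_j,\qquad \Gamma_j+L_j\le|\xi_j| .
\]
For fixed $c$, let $\bar\Gamma$ be any limit point of $N^{-1}\sum_{j\le N}\E\Gamma_j$. Since $U_j$ is bounded, the averages of $\E L_j$ converge along the same subsequence to $\bar\Gamma-\E\xi_1$.

Take a function $f$ on $\mathbb R$ with three bounded derivatives such that, on $[0,H]$, $f'(y)=(e^{\gamma y/\kappa}-1)/\gamma$. For $\gamma=0$ take $f'(y)=y/\kappa$. Then $f'(0)=0$, $f'(H)=1/\ell_\gamma(H)$, and $\kappa f''-\gamma f'=1$ on $[0,H]$.

Put $\Psi_j=cf((U_{j-1}+\xi_j)/c)$. Expanding about $U_{j-1}/c$ and using \eqref{eq:xi},
\[
\E\Psi_j=c\,\E f(U_{j-1}/c)+\Delta+o(1),
\]
uniformly in $j$. Expanding about $U_j/c$,
\[
\Psi_j=cf(U_j/c)+\Gamma_j/\ell_\gamma(H)+O\big((\Gamma_j+L_j)^2/c\big).
\]
By H\"older's inequality, the averages of $\E(\Gamma_j+L_j)^2$ have upper limit at most $(2\bar\Gamma-\E\xi_1)^{2/3}(\E\xi_1^4)^{1/3}$ along the subsequence. Averaging the two expansions over $j$ therefore gives
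\[
\Delta=\bar\Gamma/\ell_\gamma(H)+o(1)+O\big(c^{-1/3}(1+\bar\Gamma)^{2/3}\big).
\]
Hence $\bar\Gamma$ stays bounded as $c\to\infty$, and it tends to $\Delta\ell_\gamma(H)$. \hfill\IEEEQED

\end{document}
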